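# GENERAL LAGRANGE-TYPE FUNCTIONS IN CONSTRAINED GLOBAL OPTIMIZATION: A SHORT PROOF OF THE EXACTNESS THEOREM

Claude

*Autonomous unpublished manuscript*

Evtushenko, Rubinov and Zhadan gave sufficient conditions under which the global minimizers of an auxiliary function are precisely the solutions of a constrained problem. Their main theorem deals with an increasing outer convolution and a strictly exterior inner convolution. It assumes a generalized Lagrange multiplier with finite positive polar value, and a strict inequality for the outer convolution along two rays. We prove this theorem from the definitions, by choosing a nonzero point of one segment. We also treat inner convolutions that are nonpositive on the nonpositive orthant (and positive elsewhere, if infeasible points are admitted), and we shorten the proof of the same authors' saddle point criterion for max-type Lagrange functions.

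*Keywords:* Constrained optimization; Exact auxiliary function; Convolution function; Generalized polar function; Saddle point

## 1 INTRODUCTION

Let $X$ be a set, $f:X\to\mathbb R$ and $g=(g^1,\dots,g^m):X\to\mathbb R^m$. This note concerns the problem

$$P(f,g):\qquad f(x)\to\min\quad\text{subject to}\quad x\in X,\quad g(x)\le 0 .$$

We write $X_0$ for its feasible set, $\rho$ for its optimal value and $X_*$ for its solution set, which is supposed to be nonempty. A set $Y$ with $X_0\subseteq Y\subseteq X$ is fixed throughout. An outer convolution function $\varphi$ and an inner convolution function $\psi$ generate the auxiliary function

$$M(x,\eta)=\varphi\bigl(f(x)-\eta,\ \psi(g(x))\bigr),\qquad \eta\in\mathbb R. \tag{1}$$

The question is for which $\eta$ the minimizers of $M(\cdot,\eta)$ on $Y$ form the set $X_*$.

For linear $\varphi$ this is the subject of exact penalization, which goes back to Eremin [3] and Zangwill [12]; see also [1, 2]. Nonlinear functions of the type (1) come from the methods of centers of Huard [9] and Morrison [10]. Evtushenko and Zhadan [4, 5] introduced exact auxiliary functions and studied them for problems whose classical Lagrange function has a saddle point. They relaxed this assumption for particular functions in [6]. The general result is due to Evtushenko, Rubinov and Zhadan [8, Theorem 4.1]. It is the main theorem of that paper, and it is Theorem 4.1 below.

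The proof in [8] is the closest earlier argument, and we know of no shorter published one. It transfers the question to the image space and uses an optimality criterion from [7]. It introduces the polar function relative to $g(Y)$ and compares it with the polar function on the whole space. It then treats non-optimal points with $f(x)\ne\rho$ and with $f(x)=\rho$ by two different comparisons.

We keep two ideas of [8]: the estimate $\rho-f(x)\le a\,\psi(g(x))$, where $a$ is the polar value, and the use of the monotonicity of $\varphi$. Our observation is that the segment between the two sides of this estimate reduces to $\{0\}$ precisely when $x\in X_*$, and that any nonzero point of it gives the required strict inequality. All non-optimal points are thus handled at once. Neither the image space nor any preliminary proposition is needed.

Section 2 states the assumption on the problem. It also contains a short proof of the saddle point criterion [8, Theorem 2.1], which is not used later. Section 3 recalls the definition of the generalized polar function. The exactness theorem and its variants are proved in Section 4.

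## 2 THE LINEAR OUTER CONVOLUTION AND SADDLE POINTS

Let $\Omega$ be a set of parameters and let $F$ be a function on $\mathbb R^m\times\Omega$. Put

$$M_F(x,\omega)=f(x)+F(g(x),\omega).$$

**Definition 2.1** ([8]). *Property* **(A)** holds at $(x_*,\omega_*)\in X_0\times\Omega$ if $x_*$ minimizes $M_F(\cdot,\omega_*)$ on $Y$ and $F(g(x_*),\omega_*)=0$.

The minimum in this definition equals $f(x_*)\ge\rho$, so that

$$\rho-f(x)\le F(g(x),\omega_*)\qquad\text{for all }x\in Y. \tag{2}$$

Only (2) is needed in Section 4. For the rest of the present section let

$$F(v,\omega)=\max_{0\le i\le m}\langle\omega_i,v\rangle,\qquad \omega=(\omega_0,\dots,\omega_m)\in\Omega=(\mathbb R^m_+)^{m+1}, \tag{3}$$

and set

$$\mathcal H^-=\{(u,v)\in\mathbb R^{1+m}:u<0,\ v\le0\},\qquad \mathcal T_\rho(Y)=\{(f(x)-\rho,\ g(x)):x\in Y\}.$$

**Theorem 2.1** ([8, Theorem 2.1]). *For $F$ given by (3), the function $M_F$ has a saddle point on $Y\times\Omega$ if and only if some open convex cone $\mathcal K\subset\mathbb R^{1+m}$ contains $\mathcal H^-$ and does not meet $\mathcal T_\rho(Y)$.*

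*Proof.* A saddle point is a pair $(x_*,\omega_*)\in Y\times\Omega$ with

$$M_F(x_*,\omega)\le M_F(x_*,\omega_*)\le M_F(x,\omega_*)\qquad(x\in Y,\ \omega\in\Omega). \tag{4}$$

1. Suppose that (4) holds. Then $F(g(x_*),\cdot)$ is bounded above on $\Omega$, which forces $g(x_*)\le0$. The choice $\omega=0$ gives $\rho\le f(x_*)\le M_F(x,\omega_*)$ on $Y$. Hence the open convex cone $\{(u,v):u+F(v,\omega_*)<0\}$, which contains $\mathcal H^-$, does not meet $\mathcal T_\rho(Y)$.

2. Suppose that $\mathcal K$ is given, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. As an open cone containing $(-1,0)$, the set $\mathcal K$ contains $(-\lambda,\mathbf 1)$ for some $\lambda>0$. Put $p(v)=\max(0,v^1,\dots,v^m)$. If $u+\lambda p(v)<0$, then
$$(u,v)=p(v)\,(-\lambda,\mathbf 1)+\bigl(u+\lambda p(v),\ v-p(v)\mathbf 1\bigr)\in\mathcal K,$$
because the first term lies in $\mathcal K\cup\{0\}$ and the second in $\mathcal H^-\subseteq\mathcal K$. Therefore $f(x)+\lambda p(g(x))\ge\rho$ on $Y$. Now $\lambda p=F(\cdot,\omega_*)$ for $\omega_*=(0,\lambda e_1,\dots,\lambda e_m)$, where the $e_i$ are the coordinate vectors. For $x_*\in X_*$ we have $M_F(x_*,\omega)\le\rho=M_F(x_*,\omega_*)$ for all $\omega\in\Omega$, and (4) follows. $\square$

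**Remark 2.1.** The explicit $\omega_*$ replaces the construction of a simplicial cone and its dual description in [8]. The underlying link between exact penalties, calmness and cones around the downward direction is known; see [1] and, for a recent treatment, [11].

## 3 CONVOLUTION FUNCTIONS AND THEIR POLARS

The function $\varphi$ is *increasing* if $\varphi(u,w)\ge\varphi(u',w')$ whenever $u\ge u'$ and $w\ge w'$. It may take infinite values. The function $\psi$ is *strictly exterior* if it is zero on the orthant $\mathbb R^m_-=\{v:v\le0\}$ and positive elsewhere. Infinite values of $\psi$ are allowed too, provided $\varphi$ is defined and increasing for them. We write $s_+=\max(s,0)$.

Let $F$ be arbitrary again, and let $Z\subseteq\mathbb R^m$. The *generalized polar value* $\psi^0_{F,Z}(\omega)$ is defined in [8] by selecting, among the constants $\lambda$ such that

$$F(v,\omega)\le\lambda\,\psi(v)\qquad\text{for all }v\in Z,$$

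one for which the majorant $\lambda\psi$ is tightest. The index $Z$ is omitted if $Z=\mathbb R^m$. We abbreviate

$$a=\psi^0_F(\omega_*),\qquad b=\psi^0_{F,\mathbb R^m_-}(\omega_*).$$

Whenever $a$, respectively $b$, is finite, we therefore have by definition

$$F(v,\omega_*)\le a\,\psi(v)\qquad(v\in\mathbb R^m), \tag{5}$$

$$F(v,\omega_*)\le b\,\psi(v)\qquad(v\in\mathbb R^m_-). \tag{6}$$

The rule of selection plays no part in the proofs. Both theorems below hold for any finite positive constants satisfying (5) and (6).

## 4 EXACTNESS OF AUXILIARY FUNCTIONS

**Definition 4.1** ([8]). Let $H\subseteq\mathbb R$. We call (1) an *exact auxiliary (EA) function* on $Y\times H$ if, for each $\eta\in H$, the set of minimizers of $M(\cdot,\eta)$ on $Y$ is $X_*$.

The following is [8, Theorem 4.1], with the variable $u$ of that paper written as $u_*-s$. The properness of $\varphi$ and $F$ assumed there is omitted, since it is not used.

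**Theorem 4.1.** *Suppose that property* **(A)** *holds at $(x_*,\omega_*)$, that $\varphi$ is increasing, and that $\psi$ is strictly exterior with $0<a=\psi^0_F(\omega_*)<+\infty$. Let $H\subseteq\mathbb R$ be such that*

$$\varphi(u_*-s,\ s_+/a)>\varphi(u_*,0)\qquad\text{for all }u_*\in\rho-H\text{ and all real }s\ne0. \tag{7}$$

*Then $M$ is an EA function on $Y\times H$.*

*Proof.* Fix $\eta\in H$ and put $u_*=\rho-\eta$. For $x\in Y$ the segment

$$I(x)=\bigl[\rho-f(x),\ a\,\psi(g(x))\bigr]$$

is nonempty, because it contains $F(g(x),\omega_*)$ by (2) and (5). Since $\psi$ is strictly exterior, both ends of $I(x)$ vanish if and only if $x\in X_*$, and then $M(x,\eta)=\varphi(u_*,0)$.

For any other $x\in Y$ we can choose a real $s\ne0$ in $I(x)$. Then $f(x)-\eta\ge u_*-s$ and, as $\psi\ge0$, also $\psi(g(x))\ge s_+/a$. By monotonicity and (7),

$$M(x,\eta)\ \ge\ \varphi(u_*-s,\ s_+/a)\ >\ \varphi(u_*,0). \tag{8}$$

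Since $\emptyset\ne X_*\subseteq Y$, the set of minimizers is $X_*$. $\square$

Geometrically, the points $(u_*-s,\ s_+/a)$ form two rays with the common vertex $(u_*,0)$. The segment $I(x)$ parametrizes the part of these rays that lies coordinatewise below the point $(f(x)-\eta,\ \psi(g(x)))$. This part consists of the vertex alone precisely when $x$ solves $P(f,g)$.

**Example 4.1.** Let **(A)**, $\psi$ and $a$ be as in Theorem 4.1, and let $\varphi(u,w)=u_+^\beta+w$ with $\beta>1$. Suppose that $0\le u_*\le(a\beta)^{1/(1-\beta)}$. The inequality in (7) is evident if $s<0$ or $u_*=0$. If $s>0$ and $u_*>0$, it follows from

$$u_*^\beta-(u_*-s)_+^\beta=\int_{u_*-s}^{u_*}\beta t_+^{\beta-1}\,dt<\beta u_*^{\beta-1}s\le s/a .$$

Thus $(f(x)-\eta)_+^\beta+\psi(g(x))$ is an EA function on $Y\times H$, where

$$H=\bigl[\rho-(a\beta)^{1/(1-\beta)},\ \rho\bigr].$$

This is [8, Example 4.2] with the left end of $H$ included.

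We turn to inner convolutions that may be negative on $\mathbb R^m_-$.

**Theorem 4.2.** *Suppose that property* **(A)** *holds at $(x_*,\omega_*)$, that $\varphi$ is increasing, that $\psi\le0$ on $\mathbb R^m_-$, and that $0<b<+\infty$. Let $H\subseteq\mathbb R$ be such that*

$$\varphi(u_*-s,\ s/b)>\varphi(u_*,0)\qquad\text{for all }u_*\in\rho-H\text{ and all }s<0. \tag{9}$$

*Then $M$ is an EA function on $Y\times H$ in each of the following cases:*

*(i) $Y=X_0$;*

*(ii) $\psi>0$ outside $\mathbb R^m_-$, $0<a<+\infty$, and (7) holds for $s>0$.*

*Proof.* Fix $\eta\in H$ and put $u_*=\rho-\eta$. For $x\in X_0$ take $s=\rho-f(x)$. By (2) and (6),

$$s/b\le\psi(g(x))\le0 .$$

If $x\in X_*$, then $s=0$, so $\psi(g(x))=0$ and $M(x,\eta)=\varphi(u_*,0)$. Otherwise $s<0$, and (9) gives $M(x,\eta)\ge\varphi(u_*-s,\ s/b)>\varphi(u_*,0)$. This settles case (i).

In case (ii) it remains to consider $x\in Y\setminus X_0$. The segment $I(x)$ is nonempty by (2) and (5), and its right end is positive. It therefore contains a real $s>0$, and (8) holds for this $s$. $\square$

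**Remark 4.1.** Case (i) gives [8, Theorem 4.2], on interior convolutions, and the argument for it is a condensed form of the one given there. Case (ii) corresponds to [8, Theorem 4.3], which is stated there without a written proof for "strictly common" convolutions. That term is defined in [7], which we have not consulted. We take it to include the two sign conditions used above: $\psi\le0$ on $\mathbb R^m_-$ and $\psi>0$ elsewhere. Theorem 4.1 and case (i) do not depend on this reading, since they use only properties of $\varphi$ and $\psi$ that appear explicitly in the proofs in [8].

**Remark 4.2.** Condition (7) cannot be weakened if Theorem 4.1 is to apply to all problems with a given value of $a$. Suppose that its inequality fails for some $u_*$ and some $s\ne0$. Take $m=1$, $X=Y=\{x_*,y\}$ and

$$f(x_*)=g(x_*)=0,\qquad f(y)=-s,\qquad g(y)=s_+/a .$$

Let $\psi(v)=v_+$, $F(v,\omega)=\omega v$ and $\omega_*=a$. Then $\rho=0$, $X_*=\{x_*\}$, property **(A)** holds and $\psi^0_F(\omega_*)=a$. For $\eta=-u_*$ we have $M(y,\eta)\le M(x_*,\eta)$, so $M$ is not exact.
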